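\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}

\title{A Telescoping Proof of the Iwata--Konno Inequality\\
for Symmetric Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwata and Konno (2026) proved an inequality for the $\alpha$-orderings of a
symmetric submodular function. It contains the pendent-pair theorem of
Queyranne (1998) and the flat-pair theorem of Nagamochi (2010), and it gives a
minimization algorithm with $O(n^3)$ oracle calls for every $\alpha\in[-1,1]$.

We derive the inequality, for all real $\alpha$, from a single telescoping sum.
The two sides of a cut are built up in $n-1$ steps, and these steps are matched
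with the first $n-1$ greedy choices of the ordering. The proof needs no
preliminary lemma, no induction on the ground set, no change of function, and
no case distinction.
\end{abstract}

\section{Introduction}
Throughout, $V$ is a ground set with $n\geq 2$ elements. We say that
$f:2^V\to\R$ is \emph{submodular} when
\[
  f(A)+f(B)\geq f(A\cup B)+f(A\cap B)\qquad(\forall A,B\subseteq V),
\]
and \emph{symmetric} when it takes equal values on complementary sets. A
\emph{nontrivial minimizer} is a set that minimizes $f$ over the nonempty proper
subsets of $V$. For the cut function of an undirected graph with nonnegative
capacities, finding one is the minimum-cut problem.

Nagamochi and Ibaraki~\cite{NI} solved that problem by means of maximum adjacency
orderings, and Frank~\cite{Frank} and Stoer and Wagner~\cite{SW} gave shorter
analyses. Queyranne~\cite{Queyranne} carried the method over to all symmetric
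submodular functions by showing that such an ordering always ends in a
\emph{pendent pair}. Further proofs of his theorem are due to
Fujishige~\cite{Fujishige} and Rizzi~\cite{Rizzi}. Nagamochi~\cite{Nagamochi}
found a parallel theorem: a minimum degree ordering always ends in a
\emph{flat pair}.

Iwata and Konno~\cite{IK} explained the parallel by placing both rules in one
family. In an \emph{$\alpha$-ordering} $(v_1,\dots,v_n)$, the next element $u$ is
always chosen to minimize $f(W\cup\{u\})+\alpha f(\{u\})$, where $W$ is the set
of elements already chosen. Their main theorem \cite[Theorem~5]{IK} states that,
for symmetric submodular $f$ and any real $\alpha$, every set $X$ containing
exactly one of $v_{n-1}$ and $v_n$ satisfies
\begin{equation}\label{eq:IK}
  2f(X)\geq\min_{x\in X}\bigl[(1+\alpha)f(\{x\})\bigr]+(1-\alpha)f(\{v_n\}).
\end{equation}
Their proof has three stages. First, they establish a version of the case
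$\alpha=0$ for all submodular functions. This is an induction on $n$, which
passes to the function $S\mapsto f(S\cup\{v_1\})-f(\{v_1\})$ and treats
$v_1\notin X$ and $v_1\in X$ separately. Second, they show that an
$\alpha$-ordering for $f$ is a $0$-ordering for an auxiliary submodular function.
Third, they translate the inequality for that function back to $f$.

Our aim is to replace these stages by one summation (Theorem~\ref{thm:main}).
Charge $f(S\cup\{u\})-f(S)+\alpha f(\{u\})$ for adding $u$ to a set $S$. Building
$X$ from its first element and $V\setminus X$ from the empty set takes $n-1$
steps in all, and so does building $\{v_1,\dots,v_{n-1}\}$ from the empty set.
The step that follows $v_i$ in the first process costs at least as much as the
step that follows $v_i$ in the second. Comparing the total costs
gives~\eqref{eq:IK}.

The comparison of single steps has precedents. Bounding the marginal values
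within a set by marginal values at prefixes of an ordering is the standard
argument for the greedy algorithm of Edmonds~\cite{Edmonds}. The closest
argument to ours is that of Xu~\cite[Lemma~3.1 and equation~(1)]{Xu}, which
concerns maximum adjacency orderings. Refining Queyranne's induction, Xu shows
that certain slack functions are nonnegative, and adds two of them to obtain the
pendent-pair theorem. His inductive step is the case $\alpha=-1$ of
inequality~\eqref{eq:step} below, so for that value our proof amounts to his
induction written as a sum. What we add is that the comparison proves
\eqref{eq:IK} for every $\alpha$. The term $(1+\alpha)f(\{x\})$, which vanishes
in Xu's setting, is a boundary term of the sum, and starting one side from the
empty set makes the position of $v_1$ irrelevant.

Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:contraction}
recalls how special pairs are used for minimization. Section~\ref{sec:main}
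proves \eqref{eq:IK} from the definitions alone and then draws its consequences.

\section{Orderings and Special Pairs}\label{sec:def}
This section collects the notions from \cite{IK} that we need. We abbreviate
$S\cup\{u\}$ to $S+u$ and $f(\{u\})$ to $f(u)$. For an ordering
$(v_1,\dots,v_n)$ of $V$, the set of its first $i$ elements is written $V_i$, so
that $V_0=\varnothing$. The words \emph{first} and \emph{last} always refer to
this ordering.

\begin{definition}[$\alpha$-Ordering]
Let $\alpha\in\R$. We call $(v_1,\dots,v_n)$ an $\alpha$-ordering for $f$ if,
for $i=0,\dots,n-1$,
\begin{equation}\label{eq:rule}
  f(V_i+u)+\alpha f(u)\geq f(V_{i+1})+\alpha f(v_{i+1})
  \qquad(\forall u\in V\setminus V_i).
\end{equation}
\end{definition}

The values $\alpha=-1$, $0$, and $1$ give the maximum adjacency, minimum
capacity, and minimum degree orderings. Choosing the elements greedily produces
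an $\alpha$-ordering after $O(n^2)$ evaluations of $f$.

\begin{definition}[Pendent, Flat, and Contractible Pairs]
A set $X\subseteq V$ separates two distinct elements $u$ and $v$ if it contains
exactly one of them. The pair $(u,v)$ is pendent, flat, or contractible if all
such $X$ satisfy, respectively,
\[
  f(X)\geq f(v),\qquad
  f(X)\geq\min_{z\in X}f(z),\qquad\text{or}\qquad
  f(X)\geq\min_{z\in V}f(z).
\]
\end{definition}

\section{Minimization by Contraction}\label{sec:contraction}
For completeness, we include the reduction of \cite[Section~3]{IK}. It is used
only for the algorithmic statement in Corollary~\ref{cor:pairs}.

\begin{proposition}[Iwata and Konno~\cite{IK}]\label{prop:contraction}
Suppose that, for every $m\geq2$, a contractible pair of any symmetric submodular
function on $m$ elements can be found with $O(m^2)$ oracle calls. Then $O(n^3)$
calls suffice to find a nontrivial minimizer of a symmetric submodular function
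$f:2^V\to\R$.
\end{proposition}

\begin{proof}
For $n=2$, either singleton will do. For $n>2$, find a contractible pair $(u,v)$,
and let $\pi:V\to V'$ be the map that identifies $u$ with $v$. Preimages respect
unions, intersections, and complements, so $f'(Z):=f(\pi^{-1}(Z))$ is symmetric
and submodular on $V'$. Compute a nontrivial minimizer $Z$ of $f'$ recursively.
Then $\pi^{-1}(Z)$ is optimal among the nonempty proper sets that do not separate
$u$ and $v$, and these include all singletons other than $\{u\}$ and $\{v\}$. A
set that does separate $u$ and $v$ is no better than the best singleton. Hence
the best of $\pi^{-1}(Z)$, $\{u\}$, and $\{v\}$ is a nontrivial minimizer of $f$.
There are fewer than $n$ levels of recursion, each with $O(n^2)$ calls to~$f$.
\end{proof}

\section{The Inequality for $\alpha$-Orderings}\label{sec:main}
We now prove \eqref{eq:IK}, in a form that names an element $x\in X$ for which
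the bound holds.

\begin{theorem}\label{thm:main}
Let $f:2^V\to\R$ be submodular, let $\alpha\in\R$, and let $(v_1,\dots,v_n)$ be
an $\alpha$-ordering for $f$. If $X$ separates $v_{n-1}$ and $v_n$, and $x$ is
the first element of $X$, then
\begin{equation}\label{eq:general}
  f(X)+f(V\setminus X)\geq(1+\alpha)f(x)+f(V_{n-1})-\alpha f(v_n).
\end{equation}
If $f$ is also symmetric, then
\begin{equation}\label{eq:symmetric}
  2f(X)\geq(1+\alpha)f(x)+(1-\alpha)f(v_n),
\end{equation}
and in particular \eqref{eq:IK} holds.
\end{theorem}

\begin{proof}
Build $X$ from $\{x\}$ and $V\setminus X$ from $\varnothing$, adding the elements
of each side one at a time in the given order. For a step $S\to S+u$, let $i$ be
the least index with $S\subseteq V_i$. Since $u$ comes after all elements of $S$,
we have $u\notin V_i$. Submodularity for the sets $S+u$ and $V_i$, followed by
\eqref{eq:rule}, gives
\begin{equation}\label{eq:step}
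\begin{aligned}
  f(S+u)-f(S)+\alpha f(u)
  &\geq f(V_i+u)-f(V_i)+\alpha f(u)\\
  &\geq f(V_{i+1})-f(V_i)+\alpha f(v_{i+1}).
\end{aligned}
\end{equation}
The step from $\varnothing$ has $i=0$, and in every other step $v_i$ is the
element just before $u$ on its side. The two sides end in $v_{n-1}$ and $v_n$, so
$i$ takes each of the values $0,1,\dots,n-2$ exactly once. Meanwhile, $u$ runs
through $V\setminus\{x\}$. The sum of \eqref{eq:step} over all steps therefore
telescopes to
\[
  f(X)-f(x)+f(V\setminus X)-f(\varnothing)+\alpha\sum_{v\neq x}f(v)
  \;\geq\; f(V_{n-1})-f(\varnothing)+\alpha\sum_{v\neq v_n}f(v).
\]
Cancelling common terms gives \eqref{eq:general}. For symmetric $f$, substituting
$f(V\setminus X)=f(X)$ and $f(V_{n-1})=f(v_n)$ gives \eqref{eq:symmetric}.
\end{proof}

To illustrate the indexing, take $n=6$ and $X=\{v_2,v_3,v_6\}$. The five steps,
each labelled with its index $i$, are
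\[
  \{v_2\}\xrightarrow{\,2\,}\{v_2,v_3\}\xrightarrow{\,3\,}\{v_2,v_3,v_6\},
  \qquad
  \varnothing\xrightarrow{\,0\,}\{v_1\}\xrightarrow{\,1\,}\{v_1,v_4\}
  \xrightarrow{\,4\,}\{v_1,v_4,v_5\}.
\]

Setting $\alpha=0$ in \eqref{eq:general} recovers \cite[Lemma~1]{IK}. The results
on special pairs, including the theorem on minimum capacity orderings
\cite[Theorem~4]{IK}, follow from \eqref{eq:symmetric} in the same way as
in~\cite{IK}.

\begin{corollary}[Queyranne~\cite{Queyranne}, Nagamochi~\cite{Nagamochi},
Iwata and Konno~\cite{IK}]\label{cor:pairs}
In an $\alpha$-ordering for a symmetric submodular function $f$, the pair
$(v_{n-1},v_n)$ is pendent if $\alpha=-1$, flat if $\alpha=1$, and contractible
if $-1\leq\alpha\leq1$. For each $\alpha\in[-1,1]$, repeatedly contracting such
pairs finds a nontrivial minimizer of $f$ with $O(n^3)$ oracle calls.
\end{corollary}

\begin{proof}
Let $X$ separate $v_{n-1}$ and $v_n$, and let $x$ be its first element.
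Inequality~\eqref{eq:symmetric} reads $f(X)\geq f(v_n)$ at $\alpha=-1$ and
$f(X)\geq f(x)$ at $\alpha=1$. For every $\alpha\in[-1,1]$, it bounds $f(X)$ from
below by a convex combination of $f(x)$ and $f(v_n)$, which is at least
$\min_{z\in V}f(z)$. The last assertion follows from
Proposition~\ref{prop:contraction}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Edmonds}
Jack Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87.
Gordon and Breach, 1970.

\bibitem{Frank}
Andr\'as Frank.
On the edge-connectivity algorithm of Nagamochi and Ibaraki.
Laboratoire Artemis, IMAG, Universit\'e J.~Fourier, Grenoble, 1994.

\bibitem{Fujishige}
Satoru Fujishige.
Another simple proof of the validity of Nagamochi and Ibaraki's min-cut algorithm
and Queyranne's extension to symmetric submodular function minimization.
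\emph{Journal of the Operations Research Society of Japan}, 41(4):626--628, 1998.

\bibitem{IK}
Satoru Iwata and Haruto Konno.
A unified approach to minimizing symmetric submodular functions.
arXiv:2605.01473, 2026.

\bibitem{Nagamochi}
Hiroshi Nagamochi.
Minimum degree orderings.
\emph{Algorithmica}, 56(1):17--34, 2010.

\bibitem{NI}
Hiroshi Nagamochi and Toshihide Ibaraki.
Computing edge-connectivity in multigraphs and capacitated graphs.
\emph{SIAM Journal on Discrete Mathematics}, 5(1):54--66, 1992.

\bibitem{Queyranne}
Maurice Queyranne.
Minimizing symmetric submodular functions.
\emph{Mathematical Programming}, 82(1--2):3--12, 1998.

\bibitem{Rizzi}
Romeo Rizzi.
On minimizing symmetric set functions.
\emph{Combinatorica}, 20(3):445--450, 2000.

\bibitem{SW}
Mechthild Stoer and Frank Wagner.
A simple min-cut algorithm.
\emph{Journal of the ACM}, 44(4):585--591, 1997.

\bibitem{Xu}
Chao Xu.
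All minimum cuts of symmetric submodular functions.
arXiv:2611.08253, 2026.

\end{thebibliography}

\end{document}
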